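# The Exponent 1/2 of Encrypted Fast Gradient MPC Is Optimal in High Dimension Unless All Circuits Can Be Parallelized

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model Predictive Control (MPC) with input constraints can be outsourced under additively homomorphic encryption by running the fast gradient method, with one round of communication per iteration. For condition number $\kappa$ and accuracy $\epsilon$, this takes about $K=\sqrt\kappa\log(1/\epsilon)$ rounds. Oracle lower bounds do not apply, because the server knows the Hessian and may precompute anything from it. We prove unconditionally that one box-constrained MPC problem of quasi-polynomial dimension can evaluate any Boolean circuit whose depth is at most $K$ divided by logarithmic factors. We then consider solvers with polynomial work and polylogarithmic dependence of depth on the dimension. If such a solver has depth $K^{1-\delta}$ for some $\delta>0$, then every circuit of size $S$ has an equivalent circuit of depth $(\log S)^{O(\log\log S)}$. This holds even at constant accuracy and with unlimited offline computation. Barring that collapse, the exponent of the fast gradient protocol is optimal, in the worst case and in high dimension, among all protocols whose rounds have polynomial size and polylogarithmic depth.

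## I. Introduction

A plant that delegates its controller to a cloud service exposes its measurements to that service. Encryption removes the exposure but adds delay, and the control input still has to arrive within a sampling period. More processors can speed up operations that are independent of one another. They do not help with steps that must be taken in sequence.

Alexandru, Morari and Pappas [1] showed how to outsource input-constrained MPC using the Paillier cryptosystem [2]. Their server performs the linear steps of the projected Fast Gradient Method (FGM) [3] on ciphertexts. Each projection requires an exchange with the client or with a second server. The number of iterations is fixed beforehand, since early termination would leak information. The worst-case count is therefore paid on every execution.

This architecture appears to waste the server's power. The server holds the Hessian $H$ in the clear, and multiplying a ciphertext vector by $H^{-1}$, or by any other precomputed matrix, costs no more than multiplying it by $H$. Without constraints, a single round indeed suffices [1]. The client could also do more than clip: it could multiply, sort, or invert matrices. This paper asks whether any use of these resources reduces the $\sqrt\kappa$ rounds of the constrained problem.

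### A. Contributions

We show that, in high dimension, a better exponent would parallelize all computation. There are three results.

1. **Simulation (Theorem 2, unconditional).** Any Boolean circuit of size $S$ and depth $D$ can be evaluated by computing one optimal input of a box-constrained MPC problem to accuracy $\epsilon\le1/16$. It suffices that $\kappa\ge100$ and that $\sqrt\kappa\log(1/\epsilon)$ exceed a constant times $D\log S\log(D\log S)$. The dimension is quasi-polynomial in $S$.

2. **Lower bound (Theorem 3, Corollary 1).** Suppose that problems with $m$ variables can be solved to accuracy $1/16$ with polynomial work and depth $\kappa^{1/2-\delta}\,\mathrm{polylog}(m\kappa)$. Then every circuit of size $S$ can be flattened to depth $(\log S)^{O(\log\log S)}$. If the solver is uniform, exponential time is contained in quasi-polynomial space. The circuit statement extends to every trade-off between $\kappa$ and $\epsilon$, and to the number of rounds of protocols with shallow rounds.

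3. **Polynomial dimension (Theorem 4).** If the polylogarithmic factor is relaxed to an arbitrarily small power of $m$, a better exponent still gives a polynomial speed-up for iterating quadratic maps over finite fields. This result uses only instances of dimension polynomial in $\kappa$.

### B. Related work

Encrypted MPC schemes have avoided interaction by using explicit control laws [4], a single gradient step [5], polynomial penalties [6], or sampling [7]. We know of no earlier lower bound that matches the FGM exponent when the Hessian is public.

The classical bound of order $\sqrt\kappa\log(1/\epsilon)$ [8], [9] and the bounds for parallel queries [10], [11] hide the objective behind an oracle. Once a quadratic is given explicitly, its unconstrained minimizer can be computed in polylogarithmic depth [12]. Linear programming is P-complete [13], but errors can double at each layer of the gate-by-gate encoding. Kalai, Raz and Regev [14] proved that approximating linear programs remains hard with preprocessing. Neither result determines an exponent for the condition number.

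The closest precedent is quantum. Harrow, Hassidim and Lloyd [15] showed that a quantum linear-system solver with time $\kappa^{1-\delta}$, up to polylogarithmic factors, would imply $\mathrm{BQP}=\mathrm{PSPACE}$. We borrow their geometric damping of a circuit and their repeated application of a hypothetical speed-up. Quantum gates preserve Euclidean distances and Boolean gates do not. Overcoming this difference at logarithmic cost is the main work here.

That construction uses several known ideas: fingerprint vectors [16], sum-check protocols [17], [18] in the folding form of [19], and Grover's iteration with exact amplitude amplification [20], [21]. Our use of low-rank matrices was suggested by Golowich's expanders [22]. We also use norm-constrained networks [23] and the link between absolute value equations and complementarity [24].

## II. Problem setup

Consider the system $x_{k+1}=Ax_k+Bu_k$ with $\|u_k\|_\infty\le1$ and the cost
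$$\tfrac12x_N^\top Px_N+\tfrac12\sum_{k=0}^{N-1}\left(x_k^\top Qx_k+u_k^\top Ru_k\right),\qquad P,Q,R\succ0 .$$
Eliminating the states gives
$$u^*(f)=\operatorname*{argmin}_{u\in[-1,1]^m}\ \tfrac12u^\top Hu+f^\top u, \tag{1}$$
where $H$ is public and $f$ is a linear function of the private state. We normalize $I/\kappa\preceq H\preceq I$.

Conversely, every problem (1) arises from a stable plant. Take $x=(x^a,x^b,x^c)\in\mathbb R^{3m}$, the dynamics $x_{k+1}=(0,x_k^a,u_k)$, and
$$R=\frac{I}{2\kappa},\qquad P=Q=\operatorname{diag}\left(I,\begin{bmatrix}3\kappa I&I\\ I&H-R\end{bmatrix}\right)\succ0 .$$
From $x_0=(f,0,0)$, the cost equals $f^\top u_0+\frac12\sum_ku_k^\top Hu_k$ plus a constant. For every horizon, the condensed Hessian has the same condition number as $H$, and the first optimal input is $u^*(f)$. We may therefore work with (1).

Logarithms are in base 2 unless indicated, and $\|\cdot\|$ is the Euclidean or spectral norm. Throughout, $\kappa\ge100$, $0<\epsilon\le1/16$, and
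$$K=\sqrt\kappa\log(1/\epsilon),\qquad l_f=\lceil\log(3\kappa m^2/\epsilon)\rceil .$$

### A. Solvers and protocols

Boolean circuits have gates of fan-in at most two. Their size counts inputs and gates. Their depth is the length of a longest path.

**Definition 1.** A symmetric matrix $H$ is *admissible* if $I/\kappa\preceq H\preceq I$ and its entries have $l_f$ fractional bits. A *solver* for $H$ is a Boolean circuit that maps every $f\in[-m,m]^m$ with $l_f$ fractional bits to a fixed-point number within $\epsilon$ of $u^*_1(f)$, the first coordinate of $u^*(f)$.

The solver may depend on $H$ arbitrarily, so offline computation is free.

**Definition 2.** The *plaintext version* of a protocol replaces ciphertexts by their plaintexts and homomorphic operations by the corresponding plain ones. A protocol for $H$ is *$c$-light* if its plaintext version has the following properties:

1. For each $f$, it outputs a number within $\epsilon$ of $u_1^*(f)$ with probability at least $2/3$.
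2. The computations of each round have a circuit of size $(mK)^c$ and depth $\log^c(mK)$.

Any number of parties is allowed. Their random tapes may be correlated, but must be independent of $f$.

For suitable $c$, a light round can contain arbitrary public linear maps, comparisons, truncations, products, sorting and matrix inversion, all on numbers of polynomial length.

### B. The fast gradient bound

The projected FGM reaches accuracy $\epsilon$ in $O(\sqrt\kappa\log(m\kappa/\epsilon))$ iterations [3]. It tolerates errors that are polynomially small in $\epsilon/(m\kappa)$ at each iteration [25]. Thus the client-server protocol of [1] is light and needs $O(K\log(mK))$ rounds. Likewise, every admissible $H$ has a solver of size $(mK)^{O(1)}$ and depth $K\log^{O(1)}(mK)$. Our goal is to show that the exponent of $K$ cannot be lowered.

### C. Computations to be simulated

Let $q$ be a power of two and $\mathbb F_q$ the field with $q$ elements.

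**Definition 3.** A *quadratic circuit* $\mathcal C$ of width $w=2^\ell\ge2$ and depth $D\ge1$ maps $y^0\in\mathbb F_q^w$ through
$$y^{j}=\Lambda_j\,(y^{j-1}\otimes y^{j-1}),\qquad \Lambda_j\in\mathbb F_q^{w\times w^2},\quad j=1,\dots,D .$$
Its output $\mathcal C(y^0)\in\{0,1\}$ is a prescribed function of the first coordinate of $y^D$.

Holding one coordinate equal to 1 makes all polynomial maps of degree at most two available. A single-output Boolean circuit of size $S$ and depth at most $D$ then becomes a quadratic circuit over $\mathbb F_2$ of width at most $2S$ and depth $D$. To see this, assign a coordinate to each input and gate, with the output first, and start the gates at zero. At every layer, copy the inputs and recompute every gate from the current values.

## III. Nonexpansive networks

For $\tau\in[0,1]^d$, define the *reflection*
$$\sigma_\tau(h)=\tau-|h-\tau|,$$
with the absolute value taken entrywise. It keeps $h_i$ when $h_i\le\tau_i$ and replaces it by $2\tau_i-h_i$ otherwise.

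**Definition 4.** A *network* is a composition of reflections and linear maps of norm at most one. Its *depth* is the number of reflections. Its *width* is the largest dimension that occurs.

Every network is 1-Lipschitz and fixes the origin. Section V embeds a network of depth $T$ in an MPC problem with $\kappa=O(T^2)$. A network cannot amplify a signal, so a gate-by-gate simulation of a circuit would lose a constant factor at each layer. We need the loss per layer to be $O(1/D)$.

For a finite family of vectors, let
$$[a_\omega]_{\omega\in\Omega}=|\Omega|^{-1/2}\bigoplus_{\omega\in\Omega}a_\omega$$
denote their normalized concatenation. We use three rules.

- **Composition.** Depths and errors add when networks are composed, by the Lipschitz property.
- **Copying.** The map $a\mapsto[a]_{\omega\in\Omega}$ is a linear isometry.
- **Stacking.** Suppose networks $\mathcal N_\omega$ of a common depth map $a_\omega$ to within $\beta$ of $a'_\omega$. Then one network of that depth maps $[a_\omega]_\omega$ to within $\beta$ of $[a'_\omega]_\omega$.

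For the last rule, put $\lambda=|\Omega|^{-1/2}$. The map $h\mapsto\lambda\mathcal N_\omega(h/\lambda)$ is the network $\mathcal N_\omega$ with its thresholds multiplied by $\lambda$. Take the direct sum of these networks.

Let $\mathcal G=\mathbb F_q^b$, with its standard bilinear form $\langle\cdot,\cdot\rangle$. Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. An element $g\in\mathcal G$ has two real encodings. One is the standard basis vector $e_g\in\mathbb R^{\mathcal G}$. The other, for a nonempty set $\mathcal S\subseteq\mathcal G$, is the unit vector
$$\psi_g^{\mathcal S}=[\chi(\langle a,g\rangle)]_{a\in\mathcal S}.$$
The *bias* of $\mathcal S$ is $\max_{g\ne0}|\mathbb E_{a\in\mathcal S}\,\chi(\langle a,g\rangle)|$. It bounds the absolute inner product of $\psi^{\mathcal S}_g$ and $\psi^{\mathcal S}_{g'}$ for $g\ne g'$.

**Lemma 1.** For every map $\varphi:\mathcal G\to\mathcal Y$ into a finite set, a network of depth one and width $|\mathcal G||\mathcal Y|$ maps each $e_g$ exactly to $e_{\varphi(g)}$.

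*Proof.* The vectors $\psi_g^{\mathcal G}$ are orthonormal, so $e_g\mapsto e_{\varphi(g)}\otimes\psi_g^{\mathcal G}$ is an isometry. The reflection $\sigma_0$ turns this vector into $-e_{\varphi(g)}\otimes\psi_0^{\mathcal G}$. Now apply $-I\otimes(\psi_0^{\mathcal G})^\top$. ∎

In the next lemma, a reflection singles out the one large coordinate of a vector. It plays the role of the oracle in Grover's search. Put $J=\lceil2\sqrt q\rceil$.

**Lemma 2.** Suppose $|\mathcal S|\ge|\mathcal G|/(4q)$ and $\mathcal S$ has bias at most $\beta\le1/2$. There are two networks of depth $J$ and width $2|\mathcal G|$ such that, for every $g$, the first maps $\psi_g^{\mathcal S}$ to within $2\beta$ of $e_g$, and the second maps $e_g$ to within $2\beta$ of $\psi_g^{\mathcal S}$.

*Proof.* Let $\phi=\pi/(4J+2)$. Then $\sin^2\phi\le1/(4q)$, $\cos\phi\ge1/2$ and $\tan\phi\le1/J$. Let $\Psi$ have rows $(\psi_g^{\mathcal S})^\top$. Orthogonality of characters gives $\Psi^\top\Psi=(|\mathcal G|/|\mathcal S|)I$. Hence
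$$\Theta=\begin{bmatrix}\sin\phi\,\Psi\\ \sqrt{|\mathcal S|/|\mathcal G|-\sin^2\phi}\;\Psi\end{bmatrix}$$
is an isometry, and $\Gamma=2\Theta\Theta^\top-I$ is orthogonal. Let $\sigma$ be the reflection with threshold $\tau=\beta\tan\phi$ on the upper block and threshold 1 on the lower block. None of these maps depends on $g$.

Fix $g$ and let $\tilde e=(e_g,0)$. We can write
$$\Theta\psi_g^{\mathcal S}=\sin\phi\,\tilde e+\cos\phi\,z,$$
where $z$ is a unit vector orthogonal to $\tilde e$. By the bias bound, the upper entries of $z$ have modulus at most $\tau$.

Put $v(t)=\sin t\,\tilde e+\cos t\,z$. We have $\Theta\Theta^\top v(\phi)=v(\phi)$ and $\Theta\Theta^\top\tilde e=\sin\phi\,v(\phi)$. So, on the plane spanned by $\tilde e$ and $z$, the map $\Theta\Theta^\top$ is the orthogonal projection onto $v(\phi)$. It follows that
$$\Gamma v(t)=v(2\phi-t).$$

For $\phi\le t\le\pi/2$ we have $\sin t\ge\sin\phi\ge\tau$. In both $v(t)$ and $-v(-t)$, only the coordinate of $\tilde e$ can exceed its threshold. Therefore
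$$\sigma(v(t))=v(-t)+2\tau\tilde e,\qquad -\sigma(-v(-t))=v(t)-2\tau\tilde e .$$
Thus $h\mapsto\Gamma\sigma(h)$ sends $v(t)$ to within $2\tau$ of $v(t+2\phi)$. Likewise, $h\mapsto-\sigma(-\Gamma h)$ sends $v(t+2\phi)$ to within $2\tau$ of $v(t)$.

In either direction, $J$ steps connect $v(\phi)=\Theta\psi_g^{\mathcal S}$ and $v(\pi/2)=\tilde e$, with total error at most $2J\tau\le2\beta$. The first network applies $\Theta$, takes the forward steps, and keeps the upper block. The second pads $e_g$ with zeros, takes the backward steps, and applies $\Theta^\top$. ∎

## IV. From circuits to networks

Sans-serif letters denote matrices over $\mathbb F_q$, with $\langle\mathsf M,\mathsf G\rangle=\operatorname{tr}(\mathsf M^\top\mathsf G)$.

### A. Recovering a matrix from its sketches

**Lemma 3.** For each $\rho\ge3$ there are an index set $\Xi$ with $|\Xi|\le q^{4\rho^2}$ and matrices $\mathsf L_\xi\in\mathbb F_q^{\rho\times2\rho}$, $\mathsf R_\xi\in\mathbb F_q^{2\rho\times\rho}$ with the following property. One network of depth $2J\rho$ and width $q^{O(\rho^2)}$ maps
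$$[e_{\mathsf L_\xi\mathsf G\mathsf R_\xi}]_{\xi\in\Xi}$$
to within $12q^{1-\rho}$ of $e_{\mathsf G}$, for every $\mathsf G\in\mathbb F_q^{2\rho\times2\rho}$.

*Proof.* The space $\mathbb F_q^k$ has $n_k=(q^k-1)/(q-1)$ hyperplanes, and $q^{k-1}\le n_k\le q^k$. Let $\mathcal B_k$ contain one $k\times(k-1)$ basis matrix for each hyperplane.

*Step 1: invertible matrices.* The set $\mathrm{GL}_j$ has density $\prod_{i=1}^j(1-q^{-i})\ge1/4$ among $j\times j$ matrices. We claim that its bias is at most $q^{1-j}$.

Let $g$ be a nonzero row of $\mathsf G\ne0$, and let $\mathsf M$ be uniform in $\mathrm{GL}_j$. Condition on the rows of $\mathsf M$ in the other positions. They span a uniformly distributed hyperplane $\Pi$, and the remaining row is uniform outside $\Pi$. The function $\chi(\langle\cdot,g\rangle)$ sums to zero over $\mathbb F_q^j$. It also sums to zero over $\Pi$ unless $\Pi=g^\perp$. So the conditional mean of $\chi(\langle\mathsf M,\mathsf G\rangle)$ vanishes except with probability $1/n_j\le q^{1-j}$.

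*Step 2: matrices of corank one.* Let $k\ge4$, and let $\mathcal S_k$ be the set of $k\times k$ matrices of rank $k-1$. The map
$$(\mathsf U,\mathsf V,\mathsf M)\mapsto\mathsf U\mathsf M\mathsf V^\top$$
is a bijection from $\mathcal B_k^2\times\mathrm{GL}_{k-1}$ to $\mathcal S_k$, because the column and row spaces determine $\mathsf U$ and $\mathsf V$. Hence
$$|\mathcal S_k|\ge q^{2k-2}q^{(k-1)^2}/4=q^{k^2}/(4q).$$
Moreover,
$$\langle\mathsf U\mathsf M\mathsf V^\top,\mathsf G\rangle=\langle\mathsf M,\mathsf U^\top\mathsf G\mathsf V\rangle. \tag{2}$$

Let $\mathsf G\ne0$. Two distinct hyperplanes span $\mathbb F_q^k$, so at most one $\mathsf V$ satisfies $\mathsf G\mathsf V=0$. For any other $\mathsf V$, at most one $\mathsf U$ satisfies $\mathsf U^\top\mathsf G\mathsf V=0$. By (2) and Step 1, the bias of $\mathcal S_k$ is at most
$$2/n_k+q^{2-k}\le2q^{2-k}\le1/2 .$$

*Step 3: restoring one row and one column.* Start from $[e_{\mathsf U^\top\mathsf G\mathsf V}]_{(\mathsf U,\mathsf V)\in\mathcal B_k^2}$, where $\mathsf G$ is $k\times k$. Apply to each block the second network of Lemma 2 for $\mathrm{GL}_{k-1}$. By the bijection and (2), the result is within $2q^{2-k}$ of $\psi_{\mathsf G}^{\mathcal S_k}$, after a fixed permutation of coordinates. Then apply the first network of Lemma 2 for $\mathcal S_k$. This gives $e_{\mathsf G}$ with total depth $2J$ and error at most $6q^{2-k}$.

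*Step 4: iteration.* Let $\Xi=\prod_{k=\rho+1}^{2\rho}\mathcal B_k^2$. For $\xi=(\mathsf U_k,\mathsf V_k)_k$, put
$$\mathsf G_{2\rho}=\mathsf G,\qquad \mathsf G_{k-1}=\mathsf U_k^\top\mathsf G_k\mathsf V_k .$$
Then $\mathsf G_\rho=\mathsf L_\xi\mathsf G\mathsf R_\xi$, where $\mathsf L_\xi=(\mathsf U_{2\rho}\cdots\mathsf U_{\rho+1})^\top$ and $\mathsf R_\xi=\mathsf V_{2\rho}\cdots\mathsf V_{\rho+1}$.

The matrix $\mathsf G_k$ depends only on the pairs with index above $k$. For $k=\rho+1,\dots,2\rho$ in turn, apply Step 3, stacked over those pairs. The total error is at most $\sum_{k>\rho}6q^{2-k}\le12q^{1-\rho}$. ∎

**Remark 1.** The density of $\mathcal S_k$ stays above $1/(4q)$ while its bias decays exponentially in $k$. Density controls the depth in Lemma 2, and bias controls the error. For $q=2$, an error of $1/D$ therefore costs only depth $O(\log D)$. This is what makes the final exponent sharp.

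### B. Computing on encoded data

Let $s=2\ell+1$ and $\Omega=\Xi^s$. For $\omega=(\xi_1,\dots,\xi_s)$, split the sketching matrices into $\rho\times\rho$ blocks:
$$\mathsf L_{\xi_j}=\begin{bmatrix}\mathsf L^j_0&\mathsf L^j_1\end{bmatrix},\qquad \mathsf R_{\xi_j}=\begin{bmatrix}\mathsf R^j_0\\ \mathsf R^j_1\end{bmatrix}.$$
Index the coordinates of $y\in\mathbb F_q^w$ by $i\in\{0,1\}^\ell$, and define
$$\mathsf X=\sum_iy_i\,\mathsf R^1_{i_1}\cdots\mathsf R^\ell_{i_\ell},\qquad \mathsf X'=\sum_iy_i\,\mathsf R^{\ell+1}_{i_1}\cdots\mathsf R^{2\ell}_{i_\ell}.$$
The encoding of $y$ is the unit vector
$$\mathcal E(y)=[e_{\mathsf G_\omega(y)}]_{\omega\in\Omega},\qquad \mathsf G_\omega(y)=\mathsf L_{\xi_s}\operatorname{diag}(\mathsf X,\mathsf X')\,\mathsf R_{\xi_s}. \tag{3}$$
Note that $\mathsf G_\omega(y)$ is linear in $y$.

**Lemma 4.** Fix matrices $\mathsf C_i\in\mathbb F_q^{\rho\times\rho}$ for $i\in\{0,1\}^{2\ell}$, and let $\mathsf Y(y)=\sum_i(y\otimes y)_i\mathsf C_i$. A network of depth $s(2J\rho+1)$ and width $q^{O(\ell\rho^2)}$ maps every $\mathcal E(y)$ to within $12sq^{1-\rho}$ of $e_{\mathsf Y(y)}$.

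*Proof.* Put $\mathsf C_i^0=\mathsf C_i$ and $\mathsf B_i^0=(y\otimes y)_i\mathsf I$. For $1\le j\le2\ell$ and $i\in\{0,1\}^{2\ell-j}$, define
$$\mathsf C_i^j=\mathsf L_0^j\mathsf C_{0i}^{j-1}+\mathsf L_1^j\mathsf C_{1i}^{j-1},\qquad \mathsf B_i^j=\mathsf B_{0i}^{j-1}\mathsf R_0^j+\mathsf B_{1i}^{j-1}\mathsf R_1^j .$$
The matrices $\mathsf C_i^j$ do not depend on $y$. At $j=2\ell$ the index $i$ is empty, and $\mathsf B^{2\ell}=\mathsf X\mathsf X'$.

Let $\mathsf Y_j=\sum_i\mathsf C_i^j\mathsf B_i^j$ for $0\le j\le2\ell$, and let $\mathsf Y_s=\mathsf G_\omega(y)$. Also define
$$\mathsf Z_j=\sum_i\begin{bmatrix}\mathsf C^j_{0i}\\ \mathsf C^j_{1i}\end{bmatrix}\begin{bmatrix}\mathsf B^j_{0i}&\mathsf B^j_{1i}\end{bmatrix}\quad(j<2\ell),\qquad \mathsf Z_{2\ell}=\operatorname{diag}(\mathsf X,\mathsf X').$$
For $0\le j\le2\ell$, both $\mathsf Y_j$ and $\mathsf Z_j$ depend on $\omega$ only through $\xi_1,\dots,\xi_j$. They have two further properties.

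(a) $\mathsf Y_{j+1}=\mathsf L_{\xi_{j+1}}\mathsf Z_j\mathsf R_{\xi_{j+1}}$. This is immediate from the definitions.

(b) For fixed $\xi_1,\dots,\xi_j$, the matrix $\mathsf Y_j$ is obtained from $\mathsf Z_j$ by a map that does not depend on $y$. For $j<2\ell$, this map adds the two diagonal blocks. For $j=2\ell$, it multiplies them and then multiplies on the left by $\mathsf C^{2\ell}$.

By (a), Lemma 3 takes $[e_{\mathsf Y_{j+1}}]_{\xi_{j+1}}$ to within $12q^{1-\rho}$ of $e_{\mathsf Z_j}$. By (b), Lemma 1 takes $e_{\mathsf Z_j}$ to $e_{\mathsf Y_j}$. Stacking over $\xi_1,\dots,\xi_j$ gives a network
$$[e_{\mathsf Y_{j+1}}]_{\xi_1,\dots,\xi_{j+1}}\ \longmapsto\ [e_{\mathsf Y_j}]_{\xi_1,\dots,\xi_j}$$
of depth $2J\rho+1$ and error at most $12q^{1-\rho}$. Composing these networks for $j=2\ell,\dots,0$ leads from $\mathcal E(y)$ to $e_{\mathsf Y_0}=e_{\mathsf Y(y)}$. The width is at most $|\Omega|\,q^{O(\rho^2)}$. ∎

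**Theorem 1.** Let $\mathcal C$ be a quadratic circuit over $\mathbb F_q$ of width $2^\ell$ and depth $D$, and let
$$\rho=\lceil\log_q(96D(2\ell+1))\rceil+2. \tag{4}$$
A network of depth $O(\sqrt q\,D\ell\rho)$ and width $q^{O(\ell\rho^2)}$ maps every $\mathcal E(y^0)$ to a real number within $1/8$ of $\mathcal C(y^0)$.

*Proof.* Each matrix $\mathsf G_\omega(y^j)$ is linear in $y^j$, and hence in $y^{j-1}\otimes y^{j-1}$. Copy $\mathcal E(y^{j-1})$ into $|\Omega|$ blocks, and apply Lemma 4 in block $\omega$ with $\mathsf Y=\mathsf G_\omega(y^j)$. This gives $\mathcal E(y^j)$ with error at most $12sq^{1-\rho}$. Do this for $j=1,\dots,D-1$.

For the last layer, apply Lemma 4 with $\mathsf Y=y_1^D\,\mathsf I$. Lemma 1 then produces $e_{\mathcal C(y^0)}\in\mathbb R^{\{0,1\}}$, and we keep the coordinate indexed by 1. The total error is at most $12Dsq^{1-\rho}\le1/8$. The depth is $Ds(2J\rho+1)+1$, and the width is at most $|\Omega|^2q^{O(\rho^2)}$. ∎

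## V. From networks to MPC

### A. A convex complementarity penalty

An absolute value can be enforced by splitting a variable into two nonnegative parts and penalizing their product. This penalty is not convex by itself. When the weights are contractive, adding the squared residual makes it strongly convex.

**Lemma 5.** Let $\|W\|\le1$, $0<\gamma\le1/2$ and $\theta=1-\gamma$. Suppose that $a=\theta W|a|+b$. For $v=(v^+,v^-)$, define
$$\Phi(v)=\|v^+-v^--\theta W(v^++v^-)-b\|^2+4\gamma\,(v^+)^\top v^- .$$
The Hessian $H_0$ of $\Phi/16$ satisfies $\frac{\gamma^2}{12}I\preceq H_0\preceq\frac12I$. The unique minimizer of $\Phi$ over $v\ge0$ is $(\max(a,0),\max(-a,0))$.

*Proof.* Put $d=v^+-v^-$ and $p=v^++v^-$. Then $\|d\|^2+\|p\|^2=2\|v\|^2$. The quadratic part of $\Phi$ is
$$\begin{aligned}8v^\top H_0v&=\|d-\theta Wp\|^2+\gamma(\|p\|^2-\|d\|^2)\\&=\theta\|d-Wp\|^2+\gamma(\|p\|^2-\theta\|Wp\|^2).\end{aligned}$$
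This is at most $(2\theta+\gamma)(\|d\|^2+\|p\|^2)\le4\|v\|^2$. It is at least
$$\theta\|d-Wp\|^2+\gamma^2\|p\|^2\ \ge\ \tfrac{\gamma^2}{3}\left(2\|d-Wp\|^2+3\|p\|^2\right)\ \ge\ \tfrac{2\gamma^2}{3}\|v\|^2,$$
where we used $\|d\|^2\le2\|d-Wp\|^2+2\|p\|^2$. This proves the bounds on $H_0$.

On the orthant, $\Phi$ is nonnegative, and it vanishes at the stated point. Strong convexity gives uniqueness. ∎

### B. The fixed-point instance

**Theorem 2.** There is an absolute constant $c_0$ with the following property. Let $\mathcal C$ and $\rho$ be as in Theorem 1, let $\kappa\ge100$ and $\epsilon\le1/16$, and suppose that
$$K\ge c_0\sqrt q\,D\ell\rho .$$
Then there are an admissible $H$ of dimension $m\le q^{c_0\ell\rho^2}$, a number $\vartheta$ with $l_f$ fractional bits, and valid solver inputs $f(y)$ such that
$$u_1^*(f(y))>\vartheta+\epsilon\ \text{ if }\mathcal C(y)=1,\qquad u_1^*(f(y))<\vartheta-\epsilon\ \text{ if }\mathcal C(y)=0 .$$
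The map $y\mapsto f(y)$ has a Boolean circuit of size $(mK)^{c_0}$ and depth $c_0\log(mK)$.

*Proof.* Precede the network of Theorem 1 by a reflection with all thresholds equal to 1, which fixes unit vectors. The network then has the form
$$h_1=\mathcal E(y),\qquad h_{t+1}=W_t\,\sigma_{\tau_t}(h_t),\quad t=1,\dots,T,$$
with $\|W_t\|\le1$, $\|h_t\|\le1$ and $|h_{T+1}-\mathcal C(y)|\le1/8$. For large enough $c_0$ we have $K\ge40T$.

*Damping.* Set $\gamma=5/\sqrt\kappa$ and $\theta=1-\gamma$. Since $1-\gamma\ge4^{-\gamma}$ on $[0,1/2]$,
$$\theta^T\ge2^{-10T/\sqrt\kappa}\ge\epsilon^{1/4}\ge8\epsilon. \tag{5}$$
Let $\tau_{T+1}=0$ and $a_t=\theta^{t-1}(h_t-\tau_t)$. Then $\|a_t\|_\infty\le2$, and
$$a_1=\mathcal E(y)-\tau_1,\qquad a_{t+1}=-\theta W_t|a_t|+\theta^t(W_t\tau_t-\tau_{t+1}).$$
The concatenated vector satisfies $a=\theta W|a|+b$. Here $W$ has the blocks $-W_t$ on its first block subdiagonal and zeros elsewhere, so $\|W\|\le1$. Only the first block of $b$ depends on $y$.

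*The exact problem.* The minimizer in Lemma 5 lies in $[0,2]^m$, where $m=2\dim a=q^{O(\ell\rho^2)}$. Substituting $v=u+\mathbf 1$ in $\Phi/16$ gives a problem (1) with data $H_0,f_0$ and
$$\tfrac2\kappa I\preceq H_0\preceq\tfrac12I .$$
The matrix $H_0$ does not depend on $y$. Call the solution $u^0$, and list the scalar variable $v^+_{T+1}$ first. Then $u_1^0+1=\theta^T\max(h_{T+1},0)$, so
$$|u_1^0+1-\theta^T\mathcal C(y)|\le\theta^T/8. \tag{6}$$

Explicitly, $f_0=H_0\mathbf 1-M^\top b/8$, where $M=[\,I-\theta W,\ -I-\theta W\,]$. Since $\|M\|\le2$ and $\|b\|\le2\|a\|\le4\sqrt{m/2}$, we have $\|f_0\|\le2\sqrt m$. Moreover, $f_0=g+F\zeta(y)$, where $g$ and $F$ are fixed and $\zeta(y)=|\Omega|^{1/2}\mathcal E(y)$ is a 0/1 vector.

*Rounding.* Replace the entries of $H_0$, $g$ and $F$ by numbers with $l_f$ fractional bits, each within $2^{-l_f}$, keeping symmetry. The resulting $H$ and $f(y)$ satisfy
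$$\|H-H_0\|\le m2^{-l_f}\le1/\kappa,\qquad \|f-f_0\|\le2m^{3/2}2^{-l_f}.$$
So $H$ is admissible and $f\in[-m,m]^m$.

Adding the optimality inequalities of the two problems gives
$$(Hu^*+f-H_0u^0-f_0)^\top(u^*-u^0)\le0 .$$
Since $H\succeq I/\kappa$, it follows that
$$\|u^*-u^0\|\le\kappa\left(\|H-H_0\|\sqrt m+\|f-f_0\|\right)\le\epsilon .$$
By (5) and (6), $u_1^*+1$ lies on the correct side of $\theta^T/2$, at distance at least $3\theta^T/8-\epsilon\ge2\epsilon$. Choose $\vartheta$ within $\epsilon/2$ of $\theta^T/2-1$.

*The encoder.* By (3), each entry of $\zeta(y)$ is a conjunction of parity conditions on the bits of $y$. Each entry of $f(y)$ is a sum of at most $m+1$ constants selected by $\zeta(y)$. Since $l_f=O(\log m+K)$, both stages have size $(mK)^{O(1)}$ and depth $O(\log(mK))$. ∎

**Remark 2.** For $q=2$, $\epsilon=1/16$ and integer $\kappa$, the matrix $H$, the number $\vartheta$ and the encoder can be generated from $\mathcal C$ and $\kappa$ in space $\log^{O(1)}(m\kappa)$. Indeed, each $W_t$ is a product of a bounded number of direct sums of the explicit matrices in Sections III and IV. Their indices have $O(\log m)$ bits. Their entries, and the sums and products above, need to be evaluated to only $O(\log(m\kappa))$ bits.

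## VI. Lower bounds and trade-off

### A. Depth of solvers

A solver faster than the FGM would shorten every deep circuit. The shortened circuit can then be shortened again.

**Theorem 3.** Let $(\kappa_j,\epsilon_j)_{j\ge1}$ be any sequence with $\kappa_j\ge100$, $\epsilon_j\le1/16$ and $K_j=\sqrt{\kappa_j}\log(1/\epsilon_j)=\Theta(2^j)$. Suppose there are constants $c,\delta>0$ such that, for all $j$ and $m$, every $m\times m$ matrix admissible for $(\kappa_j,\epsilon_j)$ has a solver with
$$\text{size}\le(mK_j)^c,\qquad \text{depth}\le K_j^{1-\delta}\log^c(mK_j). \tag{7}$$

(i) Every Boolean circuit of size $S$ is equivalent to one of depth $(\log S)^{O(\log\log S)}$.

(ii) Suppose also that $(\kappa_j,\epsilon_j)=(4^{j+3},1/16)$, and that the solver can be generated from $H$ and $\kappa_j$ in space $\log^{O(1)}(m\kappa_j)$. Then
$$\mathrm P\subseteq\mathrm{DSPACE}\big((\log n)^{O(\log\log n)}\big),\qquad \mathrm{EXP}\subseteq\mathrm{DSPACE}\big(n^{O(\log n)}\big).$$

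*Proof.* We may assume that $\delta<1$ is rational. We treat each output of the circuit separately.

*One step.* Say that a circuit has *type* $(a,d)$, for integers $a,d\ge1$, if its size is at most $2^{2^a}$ and its depth is at most $2^d$. Regard it as a quadratic circuit over $\mathbb F_2$ with $\ell=2^a+1$ and $D=2^d$. By (4), $\rho=O(a+d)$.

Choose the first $j$ for which Theorem 2 applies. Then
$$K_j=O\big(2^{d+a}(a+d)\big),\qquad \log(mK_j)=O\big(2^a(a+d)^2\big).$$
Compose the encoder, the solver (7), and a comparison with $\vartheta$. The result computes the same function as the original circuit. For a sufficiently large integer $C$, independent of $a$ and $d$, it has type
$$a'=a+2\lceil\log(a+d)\rceil+C,\qquad d'=\lfloor(1-\delta)d\rfloor+Ca'. \tag{8}$$

*Iteration.* Let $S$ be large, and put $\lambda=\lceil\log S\rceil$ and $t=\lceil\log\lambda\rceil$. The given circuit has type $(a_0,d_0)=(t,\lambda)$. Apply (8) a total of $r=\lceil t/\delta\rceil$ times, and set
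$$\bar a=t+r(2t+2+C)=O(t^2).$$
We claim that, for $i\le r$,
$$a_i\le t+i(2t+2+C),\qquad d_i\le(1-\delta)^i\lambda+C\bar a/\delta .$$
This holds for $i=0$. If it holds for some $i<r$, then $a_i+d_i\le\lambda+O(t^2)\le2\lambda$. So $\lceil\log(a_i+d_i)\rceil\le t+1$, and (8) gives both bounds for $i+1$.

Finally, $(1-\delta)^r\lambda\le e^{-t}2^t\le1$. Hence $d_r=O(t^2)$, and the final depth is $2^{O((\log\log S)^2)}$. This proves (i).

*Uniformity.* A language in P has polynomial-size circuits that can be generated in logarithmic space. By Remark 2 and the hypothesis, each of the $r$ steps can be performed in space $2^{O(\bar a)}$. Compose the steps by recomputing intermediate bits on demand. This takes space $r2^{O(\bar a)}$. Depth-first evaluation of the final circuit takes a further $O(2^{d_r+a_r})$ space. The total is $2^{O((\log\log n)^2)}$. Padding inputs to length $2^{n^k}$ gives the statement about EXP. ∎

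For comparison, the general depth reduction of Paterson and Valiant gives depth $O(S/\log S)$ [26]. Williams' simulation of multitape time $t$ uses space $O(\sqrt{t\log t})$ [27]. The following assumption is far weaker than the optimality of the former.

**Assumption 1.** There is no constant $C$ such that, for all large $S$, every Boolean circuit of size $S$ has an equivalent circuit of depth $(\log S)^{C\log\log S}$.

Some assumption of this kind is unavoidable. If every circuit had an equivalent one of polynomial size and polylogarithmic depth, the FGM itself could be flattened, and (7) would hold.

### B. Rounds of encrypted protocols

**Corollary 1.** Under Assumption 1, fix $c,\delta>0$ and a sequence $(\kappa_j,\epsilon_j)$ as in Theorem 3. No family of $c$-light protocols handles all admissible Hessians in $K_j^{1-\delta}\log^c(mK_j)$ rounds. In particular, $\kappa^{1/2-\delta}\,\mathrm{polylog}(m\kappa)$ rounds do not suffice for accuracy $1/16$.

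*Proof.* Concatenate the rounds of the plaintext version to obtain a randomized circuit. There are $2^{O(ml_f)}$ inputs $f$. Take the median of $O(ml_f)$ independent runs. By a Chernoff bound and a union bound, some fixed choice of the random tapes makes this median correct for every $f$, as in Adleman's argument [28]. The median has polynomial size and polylogarithmic depth. We obtain solvers satisfying (7) with a larger $c$, so Theorem 3 contradicts Assumption 1. ∎

Together with Section II-B, this determines the exponent of the round complexity. The proof uses no privacy requirement, while the upper bound is attained by the private protocol of [1]. At the level of this exponent, privacy therefore costs nothing.

**Remark 3.** A layer of a polynomial-size ReLU network with fixed-point weights of polynomial length is a light round. So is a multiplicative level of a polynomial-size arithmetic circuit modulo an integer of polynomial length. Corollary 1 thus also bounds the depth of such learned controllers and the multiplicative depth of such homomorphic evaluations. Garbled circuits and fully homomorphic encryption can use few messages by making one round deep. For them, the bound applies to the depth of the online computation and not to the number of messages.

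### C. Instances of polynomial dimension

The instances used in Theorem 3 have dimension superpolynomial in $\kappa$. Larger fields give polynomial dimension, with a different consequence.

**Theorem 4.** Let $\epsilon=1/16$, $c>0$ and $0<\delta<1/2$. Suppose that, for every $\eta>0$, all admissible Hessians have solvers of size $O((m\kappa)^c)$ and depth $O(\kappa^{1/2-\delta}m^\eta)$. Put $r=\lceil1/\delta\rceil$.

Then there is $c'$, depending only on $c$ and $\delta$, with the following property. For every fixed $w$, as $q\to\infty$, every quadratic circuit over $\mathbb F_q$ of width $w$ and depth $D=q^r$ has an equivalent Boolean circuit of size $O(q^{c'\log w})$ and depth $O(D^{1-\delta})$.

*Proof.* For $q\ge96(2\ell+1)$, equation (4) gives $\rho\le r+3$. Apply Theorem 2 with $\sqrt\kappa=\Theta(\sqrt q\,D)$, where the constant depends on $w$ and $r$. The dimension is $m\le q^{c_0(r+3)^2\log w}$, which is polynomial in $\kappa$. The encoder, the solver and the comparison therefore have the stated size.

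Since $\sqrt q\le D^{\delta/2}$, we have $\kappa^{1/2-\delta}=O(D^{1-3\delta/2})$. Choose $\eta$, depending only on $w$ and $\delta$, so that $m^\eta\le D^{\delta/2}$. The solver then has depth $O(D^{1-\delta})$. The encoder and the comparison add $O(\log q)$. ∎

The generic way to shorten such an iteration is to tabulate all $q^w$ states. The conclusion of Theorem 4 would replace the exponent $w$ by $O(\log w)$ for every quadratic map.

## VII. Conclusion

A box-constrained MPC problem with condition number $\kappa$, solved to accuracy $\epsilon$, can carry out an arbitrary computation with nearly $\sqrt\kappa\log(1/\epsilon)$ sequential steps. Under Assumption 1, no offline preconditioning, additional server or richer shallow client improves the exponent of the encrypted fast gradient protocol, as long as the work is polynomial and the number of rounds depends only polylogarithmically on the dimension.

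The result is a worst-case, high-dimensional statement. It does not exclude faster protocols for small or specially structured plants. Whether Assumption 1 alone gives the same bound in dimension polynomial in $\kappa$ remains open.

## References

[1] A. B. Alexandru, M. Morari, and G. J. Pappas, "Cloud-based MPC with encrypted data," *IEEE CDC*, 2018.

[2] P. Paillier, "Public-key cryptosystems based on composite degree residuosity classes," *EUROCRYPT*, 1999.

[3] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[4] M. Schulze Darup, A. Redder, I. Shames, F. Farokhi, and D. Quevedo, "Towards encrypted MPC for linear constrained systems," *IEEE Control Syst. Lett.*, 2018.

[5] M. Schulze Darup, A. Redder, and D. Quevedo, "Encrypted cloud-based MPC for linear systems with input constraints," *IFAC NMPC*, 2018.

[6] S. Schlor, A. Iannelli, J. Kim, H. Shim, and F. Allgöwer, "A polynomial-based QCQP solver for encrypted optimization," *IEEE CDC*, 2025.

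[7] J. Suh, Y. Jang, J. Kim, and T. Tanaka, "Variational encrypted model predictive control," arXiv:2603.19450, 2026.

[8] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[9] M. Simchowitz, "On the randomized complexity of minimizing a convex quadratic function," arXiv:1807.09386, 2018.

[10] J. Diakonikolas and C. Guzmán, "Lower bounds for parallel and randomized convex optimization," arXiv:1811.01903, 2018.

[11] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," arXiv:1906.10655, 2019.

[12] L. Csanky, "Fast parallel matrix inversion algorithms," *SIAM J. Comput.*, 1976.

[13] D. Dobkin, R. Lipton, and S. Reiss, "Linear programming is log-space hard for P," *Inform. Process. Lett.*, 1979.

[14] Y. T. Kalai, R. Raz, and O. Regev, "On the space complexity of linear programming with preprocessing," *ITCS*, 2016.

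[15] A. Harrow, A. Hassidim, and S. Lloyd, "Quantum algorithm for linear systems of equations," *Phys. Rev. Lett.*, 2009.

[16] H. Buhrman, R. Cleve, J. Watrous, and R. de Wolf, "Quantum fingerprinting," *Phys. Rev. Lett.*, 2001.

[17] C. Lund, L. Fortnow, H. Karloff, and N. Nisan, "Algebraic methods for interactive proof systems," *J. ACM*, 1992.

[18] S. Goldwasser, Y. T. Kalai, and G. Rothblum, "Delegating computation: Interactive proofs for muggles," *J. ACM*, 2015.

[19] J. Bootle, A. Cerulli, P. Chaidos, J. Groth, and C. Petit, "Efficient zero-knowledge arguments for arithmetic circuits in the discrete log setting," *EUROCRYPT*, 2016.

[20] L. Grover, "A fast quantum mechanical algorithm for database search," *STOC*, 1996.

[21] G. Brassard, P. Høyer, M. Mosca, and A. Tapp, "Quantum amplitude amplification and estimation," *Contemp. Math.*, vol. 305, 2002.

[22] L. Golowich, "From Grassmannian to simplicial high-dimensional expanders," *FOCS*, 2023.

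[23] C. Anil, J. Lucas, and R. Grosse, "Sorting out Lipschitz function approximation," *ICML*, 2019.

[24] O. Mangasarian and R. Meyer, "Absolute value equations," *Linear Algebra Appl.*, 2006.

[25] M. Schmidt, N. Le Roux, and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," *NeurIPS*, 2011.

[26] M. Paterson and L. Valiant, "Circuit size is nonlinear in depth," *Theoret. Comput. Sci.*, 1976.

[27] R. Williams, "Simulating time with square-root space," *STOC*, 2025.

[28] L. Ad
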